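# LIPSCHITZ SOLUTION MAPS OF AFFINE VARIATIONAL INEQUALITIES WITHOUT CONTINUOUS SELECTIONS

Claude

*Autonomous unpublished manuscript*

**Key words.** Affine variational inequalities, continuous selection, Lipschitz multifunctions, linking, word problem

**AMS subject classifications.** 90C33, 90C31, 54C65, 03D35

**Abstract.** Han and Pang proved that a solvable affine variational inequality (AVI) with a positive semidefinite-plus matrix has a Lipschitz selection of solutions as the right-hand side of its constraints ranges over the whole domain of feasibility. We show that their hypothesis on the matrix cannot be replaced by lower semicontinuity of the solution map, or even by its global Lipschitz continuity. We construct a nonmonotone AVI on simplices whose solution map is nonempty-valued and Lipschitz continuous on that domain, yet lies at unbounded distance from every continuous function. Its matrix has rank three and can be taken arbitrarily close to an orthogonal projection. The obstruction is global and comes from two linked circles. In rank four, with an unrestricted number of variables, the construction encodes the word problem for groups. Consequently, even among AVIs with Lipschitz solution maps, the existence of a continuous selection is undecidable. When Lipschitz selections exist, their best constant is not bounded by any computable function of the size of the data.

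## 1. Introduction.

When a variational inequality describes the lower level of a hierarchical problem, it is useful to replace its solution map by a continuous function. Han and Pang [10] studied when this can be done. For an AVI with a positive semidefinite-plus matrix, they obtained a Lipschitz solution function of the entire right-hand side of the constraints, without assuming uniqueness. They also related three properties of a solution map: lower semicontinuity, existence of a continuous selection, and single-valuedness.

These results suggest a way to go beyond monotone problems. One could drop the condition on the matrix and assume that the solution set depends continuously on the right-hand side. This works for monotone problems, whose solution sets are convex. It also works for every nonsingular matrix, because lower semicontinuity then forces uniqueness. We therefore ask:

*If the solution set of an AVI is nonempty and Lipschitz continuous in the right-hand side on the whole domain of feasibility, must it have a continuous selection?*

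The answer is negative, and no algorithmically checkable condition identifies the Lipschitz solution maps that do have one. The failure is also invisible to one-parameter methods. In our examples, every solution can be continued along every segment of feasible right-hand sides, with a uniform Lipschitz constant.

## 2. A Review of Known Results.

Let $P(b,A)\triangleq\{x\in\mathbb R^n\mid Ax\le b\}$ and $\mathcal D\triangleq\{b\mid P(b,A)\ne\emptyset\}$. For a fixed triple $(q,Q,A)$, the solution map of the AVI is
$$\Sigma(b)\triangleq\{x\in P(b,A)\mid (x'-x)^\top(q+Qx)\ge0\ \ \forall\,x'\in P(b,A)\}.$$
Norms are Euclidean. We write $\mathbb B(c,R)$ for a closed ball, $X^\rho$ for the closed $\rho$-neighborhood of a set $X$, and $h_C(a)\triangleq\max_{c\in C}a^\top c$ for the support function of a polytope $C$.

**Definition 2.1.**

- A set-valued map is *polyhedral* if its graph is a finite union of convex polyhedra.
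- A set-valued map $\Gamma$ is *Lipschitz continuous* on $\Omega$ if there is a constant $\mathrm{Lip}$ with $\Gamma(b)\subseteq\Gamma(b')+\mathbb B(0,\mathrm{Lip}\|b-b'\|)$ for all $b,b'\in\Omega$.
- A matrix $Q$ is *positive semidefinite-plus* (psd+) if $v^\top Qv\ge0$ for all $v$, with equality only when $Qv=0$.
- A matrix $A\in\mathbb R^{(n+1)\times n}$ is *simplicial* if $P(b,A)$ is an $n$-simplex for some $b$.

The map $\Sigma$ is polyhedral, and $\Sigma(b)$ is nonempty and compact whenever $P(b,A)$ is; see [7]. We use the following case of [10, Theorem 5.6]. The dual feasibility condition in that theorem is automatic for bounded polyhedra.

**THEOREM 2.2 (Han and Pang).** Let $Q$ be psd+ and let the sets $P(b,A)$ be bounded. For every $q$, the map $\Sigma$ has a piecewise affine, Lipschitz selection on $\mathcal D$.

Two classical arguments lead from continuity of $\Sigma$ to a selection. The first uses convexity. If $Q$ is positive semidefinite, the solution sets are convex and Michael's theorem [14] applies. If $\Sigma$ is also compact-valued and Lipschitz continuous, the Steiner point gives a selection whose constant is at most $n$ times that of $\Sigma$ [1, Chapter 9].

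The second argument uses uniqueness. Dontchev and Rockafellar [4] proved that lower semicontinuity with respect to $q$ around a solution implies local single-valuedness. When $Q$ is nonsingular, translations of the polyhedron reproduce all perturbations of $q$. Together with Robinson's theorem on normal maps [18], this shows that a nonempty-valued lower semicontinuous $\Sigma$ is then single-valued. Similarly, a linear complementarity problem (LCP) that is solvable and Lipschitz continuous for all $q$ has a P-matrix [15]. Lu and Robinson [13] give conditions for locally unique Lipschitz solutions under joint perturbations of $q$ and $b$.

For more restricted parameterizations, Gfrerer and Outrata [8] give criteria for the Aubin property, including an example with several solution branches. Also, abstract Lipschitz multifunctions without continuous selections are familiar: one is $re^{i\vartheta}\mapsto\{\pm re^{i\vartheta/2}\}$ on the plane. Neither fact answers our question. Every entry of $b$ is free in our setting, so no constraint can be held fixed to encode a prescribed multifunction.

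On the algorithmic side, Li, Liu, and You [12] show that computing the Lipschitz constant of a strictly convex multiparametric quadratic program is APX-hard. Extension problems for continuous maps are undecidable in general [3]. The idea of deriving noncomputable geometric bounds from undecidability, which we use in Section 7, is borrowed from Nabutovsky [16].

## 3. Our Contributions.

Fix any rational $\varepsilon>0$. Our AVIs all use the mapping
$$q+Q_\varepsilon x\triangleq(x_u+\varepsilon x_w,\ 0,\ 1,\ 0),\qquad x=(x_u,x_w,x_\omega,x_*)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R^{n-2d-1}.\tag{3.1}$$
The matrix $Q_\varepsilon$ has rank $d$ and is not positive semidefinite. It is at distance $\varepsilon$ from the orthogonal projection $Q_0$, for which Theorem 2.2 gives a Lipschitz selection for every simplicial $A$. We choose $n$ and $A$, and $A$ depends on $\varepsilon$.

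- **Lipschitz continuity without selection:** For $d=3$, there is a rational simplicial $A$ such that $\Sigma$ is Lipschitz continuous on $\mathcal D$, but no continuous function stays within bounded distance of $\Sigma$ (Theorem 6.2).

- **An LCP example:** There is an entrywise positive matrix $M$ of rank four whose LCP solution map is nonempty-valued and Lipschitz continuous on a subspace $q^0+\operatorname{Range}M$, but has no continuous selection there (Corollary 6.3). Affine subspaces of this form are the ones treated in [10, Corollary 5.7].

- **No computable criterion or bound:** For $d=4$, the existence of a continuous selection is undecidable among rational simplicial $A$ with Lipschitz solution maps. When a Lipschitz selection exists, its best constant has no computable bound in terms of the size of $A$, although the constant of $\Sigma$ has one (Theorem 7.3 and Corollary 7.4).

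The main work, in Section 5, is to impose a topological obstruction while keeping $\Sigma$ Lipschitz continuous.

## 4. A Class of AVIs on Simplices.

**Definition 4.1.** A *configuration* is a finite set of *sites* $p\in\mathbb Q^d$, not contained in a sphere or a hyperplane, each carrying a full-dimensional rational polytope $C_p\subset\mathbb R^d$ called its *label*. For $\nu\in\mathbb R^d$, let $N(\nu)$ be the set of sites nearest to $\nu$. Let $\mathbb B_\nu$ be the closed ball centered at $\nu$ whose radius is the distance to these sites.

We associate an AVI with a configuration by lifting the sites to a paraboloid, as in the theory of Voronoi diagrams [6]. Each site is used several times, much as strategies are duplicated in [9].

List all pairs consisting of a site and a vertex of its label as $(p_i,c_i)$, $i=0,\dots,n$. By Definition 4.1, the points $(p_i,c_i/\varepsilon,\frac12\|p_i\|^2)$ affinely span $\mathbb R^{2d+1}$. We can therefore append rational coordinates to obtain affinely independent points $z^0,\dots,z^n\in\mathbb R^n$. Let $\Delta$ be their convex hull. Define $A$ and $b^0$ so that $b^0-Ax$ is the vector of barycentric coordinates of $x$ with respect to $\Delta$.

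Every $b\in\mathbb R^{n+1}$ has a unique expression $b=At+sb^0$, in which $s$ is the sum of the entries of $b$. We have $\mathcal D=\{b\mid s\ge0\}$, and $P(b,A)=t+s\Delta$ on $\mathcal D$. For $s>0$, write a feasible point as $x=t+s\sum_i\theta_iz^i$ with $\theta$ a probability vector, and put
$$u\triangleq\sum_i\theta_ip_i,\quad w\triangleq\sum_i\theta_ic_i,\quad r\triangleq-(t_u+\varepsilon t_w),\quad \nu\triangleq-(x_u+\varepsilon x_w).$$
These vectors satisfy
$$r=\nu+s(u+w).\tag{4.1}$$
Since $(q+Q_\varepsilon x)^\top z^i=\frac12\|p_i-\nu\|^2-\frac12\|\nu\|^2$, the point $x$ belongs to $\Sigma(b)$ if and only if
$$\theta_i>0\ \Rightarrow\ p_i\in N(\nu).\tag{4.2}$$

**Definition 4.2.** A configuration is *admissible* if, for every $\nu$ and every $a\ne0$, there is a vector $v$ with $a^\top v>0$ and
$$\operatorname*{argmax}_{p\in N(\nu)}\,[\,a^\top p+h_{C_p}(a)\,]\ \subseteq\ \operatorname*{argmax}_{p\in N(\nu)}\,v^\top p.\tag{4.3}$$

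If $h_{C_p}(a)$ is the same for all $p\in N(\nu)$, then $v=a$ satisfies this requirement.

The next lemma is a polyhedral form of the standard derivative criteria for the Aubin property [19, Chapter 9]. We include its short proof.

**LEMMA 4.3.** Let $\Gamma$ be polyhedral and let $\Omega$ be open and convex. Suppose that no nonzero linear function of $b$ has a local maximum on $\operatorname{gph}\Gamma$ at a point $(b,x)$ with $b\in\Omega$. Then $\Gamma$ is Lipschitz continuous on $\Omega$.

*Proof.* Near each of its points, the graph coincides with a translate of a closed cone, and only finitely many such cones occur. By compactness of the unit sphere, there is $\kappa>0$ with the following property. At each graph point over $\Omega$, each unit linear function of $b$ increases at rate at least $2\kappa$ along some unit direction in the graph.

Take $\bar y=(\bar b,\bar x)\in\operatorname{gph}\Gamma$ with $\bar b\in\Omega$, and let $\|b-\bar b\|<\kappa\operatorname{dist}(\bar b,\partial\Omega)$. Let $y'=(b',x')$ minimize $\|b'-b\|+\kappa\|y'-\bar y\|$ on the graph. Then $\kappa\|y'-\bar y\|\le\|b-\bar b\|$, so $b'\in\Omega$. If $b'\ne b$, some direction decreases the first term at rate at least $2\kappa$ and increases the second at rate at most $\kappa$, which is impossible. Hence $\operatorname{dist}(\bar x,\Gamma(b))\le\|b-\bar b\|/\kappa$. Subdividing a segment extends this estimate to all $b,\bar b\in\Omega$. $\square$

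**PROPOSITION 4.4.** For an admissible configuration, $\Sigma$ has nonempty compact values and is Lipschitz continuous on $\mathcal D$.

*Proof.* We apply Lemma 4.3 on $\{s>0\}$. Suppose that a nonzero function $\alpha^\top t+\beta s$ has a local maximum on the graph at a point with $s>0$.

Adding the same vector to $t$ and $x$ preserves the graph if it leaves $r$ unchanged. Thus $\alpha^\top t=a^\top r$ identically, for some $a\in\mathbb R^d$. The linear map $t\mapsto r$ is onto, so every small change of $(s,\theta,\nu)$ that preserves (4.2) is realized by a nearby graph point. By (4.1), we obtain a local maximum of
$$a^\top\nu+s\sum_i\theta_i\,a^\top(p_i+c_i)+\beta s$$
subject to (4.2).

Varying $s$ shows that $a\ne0$. Varying $\theta$ shows that every site of positive weight lies in the left-hand set of (4.3). Let $v$ be as in Definition 4.2. For small $\tau>0$, the set $N(\nu+\tau v)$ equals the right-hand set of (4.3). Replacing $\nu$ by $\nu+\tau v$ therefore preserves (4.2) and increases the objective, a contradiction.

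Finally, suppose $s=0$, so that $\Sigma(b)=\{t\}$. For any $b'\in\mathcal D$, every point of $\Sigma(b')\subseteq t'+s'\Delta$ is within $\|t-t'\|+s'\max_i\|z^i\|$ of $t$. This extends Lipschitz continuity to $\mathcal D$. $\square$

## 5. Admissible Configurations with Prescribed Obstacles.

By a *complex* we mean a nonempty finite union of simplices with rational vertices. Let $d\ge3$, and let $L_1,L_2\subset\mathbb R^d$ be disjoint complexes of dimension at most $d-2$. Choose rational numbers satisfying
$$0<\rho\le1,\quad \operatorname{dist}(L_1,L_2)>2\rho,\quad L_1\cup L_2\subseteq\mathbb B(0,m),\quad R\ge8(m+3).\tag{5.1}$$
Let $e$ be the last coordinate vector, and define three balls $B_j=\mathbb B(\bar c^j,R_j)$ by
$$B_0\triangleq\mathbb B(0,2R),\qquad B_1\triangleq\mathbb B(0,1),\qquad B_2\triangleq\mathbb B(-Re,R/4).$$

We want labels that contain $B_0$ away from the complexes and shrink to approximately $B_j$ near $L_j$. An abrupt change of label can violate admissibility. We therefore change the support function in one narrow cone of directions at a time, and carry out each change on a lattice adapted to that cone.

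**Step 1 (Shrinking the labels):** A *frame* is a rational orthonormal basis $e^1,\dots,e^d$. A vector $a$ is *graded* for the frame if its coordinates in that frame satisfy $a_1>0$ and $a_k>a_1+\dots+a_{k-1}$ for $k\ge2$. On the vertices of a cube aligned with the frame, a graded $a$ takes distinct values. The smallest occurs at the *bottom* vertex, where all coordinates are least, and the largest at the opposite *top* vertex.

A passage from a polytope $C$ to a polytope $C'\subseteq C$ is a *cut* if there is a frame for which every $a$ with $h_C(a)\ne h_{C'}(a)$ is graded.

**LEMMA 5.1.** There is a rational polytope $K$ with $\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,2)$ such that, for $j=1,2$, finitely many cuts through rational polytopes lead from $R_0K$ to $\bar c^j+R_jK$.

*Proof.* The graded vectors of a frame form a nonempty open cone, and rational orthogonal matrices are dense in the orthogonal group. Hence there is $\eta\in(0,\pi/2)$ such that, for every $y\ne0$, some frame makes all nonzero vectors within angle $\eta$ of $y$ graded. Choose $\gamma\in(0,1)$ with $(1+2\gamma)\cos\eta\le1$, and choose a rational polytope $K$ between $\mathbb B(0,1)$ and $\mathbb B(0,1+\gamma)$.

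For $\tau\in[0,1]$, put $R(\tau)=(1-\tau)R_0+\tau R_j$ and $K(\tau)=\tau\bar c^j+R(\tau)K$. These polytopes decrease with $\tau$, because $\bar c^j\in(R_0-R_j)K$. For consecutive points $\tau<\tau'$ of a sufficiently fine rational partition of $[0,1]$,
$$\mathbb B(\tau'\bar c^j,R(\tau'))\subseteq K(\tau')\subseteq K(\tau)\subseteq\mathbb B(\tau'\bar c^j,(1+2\gamma)R(\tau')).$$
Delete the vertices of $K(\tau)$ one at a time, each time taking the convex hull of $K(\tau')$ and the remaining vertices. If deleting $y$ changes the support function at $a$, then $a^\top(y-\tau'\bar c^j)>R(\tau')\|a\|$. So $a$ is within angle $\eta$ of $y-\tau'\bar c^j$, and the deletion is a cut. $\square$

**Step 2 (Choosing where to cut):** Put $D(y)\triangleq\operatorname{dist}(y,L_1\cup L_2)$. The dimension bound on the complexes is used in the next lemma.

**LEMMA 5.2.** Given a frame and $\sigma>0$, there is $\sigma'\in(0,\sigma)$ with the following property. Every cubic lattice $\Lambda$ aligned with the frame, with cubes of diameter at most $\sigma'$, has a subset $Z$ such that

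- $\{p\in\Lambda\mid D(p)\le\sigma'\}\subseteq Z\subseteq\{p\in\Lambda\mid D(p)<\sigma\}$;
- no lattice cube has its bottom vertex as its only vertex outside $Z$.

*Proof.* Call a ray *positive* if its direction has positive coordinates in the frame. Let $D(y)\ge\sigma$. The lines through $y$ that meet $L_1\cup L_2$ lie in finitely many hyperplanes. Hence some positive ray from $y$ stays at positive distance from $L_1\cup L_2$, and its small translates do so uniformly. If $y$ is outside a sufficiently large ball, one of two fixed nonparallel positive directions gives a ray on which $D\ge1$. By compactness, there is $\sigma'\in(0,\sigma)$ such that every $y$ with $D(y)\ge\sigma$ starts a positive ray on which $D\ge3\sigma'$.

A *move* leads from the bottom vertex of a lattice cube to another vertex of that cube. Let $\Lambda\setminus Z$ consist of the starting points of infinite sequences of moves whose points all satisfy $D>\sigma'$. The first inclusion and the second assertion follow from this definition. If $p\in\Lambda$ and $D(p)\ge\sigma$, round down to the lattice the coordinates of the points on its ray. This gives an infinite sequence of moves on which $D\ge2\sigma'$, so $p\notin Z$. $\square$

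**Final step (Nesting the lattices):**

**PROPOSITION 5.3.** From data satisfying (5.1), one can compute an admissible configuration and a rational $\delta\in(0,\rho)$ such that the following hold for every $\nu$.

(a) If $\mathbb B_\nu$ meets $L_j^\delta$, where $j\in\{1,2\}$, then $C_p\subseteq\mathbb B(\bar c^j,2R_j)$ for all $p\in N(\nu)$.

(b) Either $B_0\subseteq C_p$ for all $p\in N(\nu)$, or there is $j\in\{1,2\}$ such that $\mathbb B_\nu\subseteq L_j^\rho$ and $B_j\subseteq C_p$ for all $p\in N(\nu)$.

*Proof.* Perform the two sequences of cuts from Lemma 5.1 one after the other. This gives pairs $(K^1_l,K^2_l)$, $l=0,\dots,J$, with $K^j_0=R_0K$ and $K^j_J=\bar c^j+R_jK$. From $l$ to $l+1$, one member of the pair undergoes a cut with frame $\mathcal F_l$, and the other is unchanged.

Put $\rho_0=\rho$. For $l<J$, apply Lemma 5.2 to $\mathcal F_l$ and $\sigma=\rho_l/2$, with $\sigma'$ rational, and put $\rho_{l+1}=\sigma'/2<\rho_l/4$. Take a rational lattice $\Lambda_l$ aligned with $\mathcal F_l$ whose cubes have diameter $\lambda_l\le\rho_{l+1}/2$. The resulting set $Z_l$ satisfies
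$$\Lambda_l\cap\{D\le2\rho_{l+1}\}\subseteq Z_l\subseteq\{D<\rho_l/2\}.\tag{5.2}$$
For $l=J$, take a rational cubic lattice $\Lambda_J$ with $\lambda_J\le\rho_J/8$, and put $Z_J=\emptyset$ and $\rho_{J+1}=-\infty$.

The sites of *layer* $l$ are the points $p\in\Lambda_l$ with $\rho_{l+1}<D(p)\le\rho_l$. Such a site lies in exactly one $L_j^\rho$. Give it the label $K^j_{l+1}$ if $p\in Z_l$, and $K^j_l$ otherwise. Layer $J$ contains a lattice point together with its $2d$ neighbors, so the sites lie on no sphere or hyperplane.

Define the *core* of layer $l$ to be $\{2\rho_{l+1}\le D\le\rho_l/2\}$. Fix $\nu$ and $a\neq0$.

*Case 1: $\mathbb B_\nu$ meets no core.* The values of $D$ on $\mathbb B_\nu$ form an interval, so there are two possibilities. If $D>\rho_0/2$ on $\mathbb B_\nu$, then all sites in it have label $R_0K$. Otherwise, $\rho_l/2<D<2\rho_l$ on $\mathbb B_\nu$ for some $l\in\{1,\dots,J\}$. The ball then lies in one $L_j^\rho$. By (5.2), its sites of layer $l-1$ belong to $Z_{l-1}$, and its sites of layer $l$ do not belong to $Z_l$. All of them therefore have label $K^j_l$. In both situations, $v=a$ satisfies (4.3).

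*Case 2: $\mathbb B_\nu$ contains a point $y$ of the core of layer $l$.* Let $U$ be the open ball of radius $2\lambda_l$ about $y$. On $U$ we have $\rho_{l+1}<D<\rho_l$. Thus $U$ lies in one $L_j^\rho$, and the sites in $U$ are exactly the points of $\Lambda_l\cap U$.

The radius of $\mathbb B_\nu$ is at most $\lambda_l/2$. Otherwise, $\mathbb B_\nu$ would contain a ball that contains $y$ and has radius in $(\lambda_l/2,\lambda_l)$. That ball would lie in $U$ and have a lattice point, hence a site, in its interior. This contradicts the definition of $\mathbb B_\nu$.

It follows that $\mathbb B_\nu\subset U$ and that $N(\nu)$ consists of the points of $\Lambda_l$ nearest to $\nu$. So $N(\nu)$ is the vertex set of a face of a lattice cube. If $h_{C_p}(a)$ is constant on this set, take $v=a$. Otherwise $l<J$, both $K^j_l$ and $K^j_{l+1}$ occur as labels, and $a$ is graded for $\mathcal F_l=(e^1,\dots,e^d)$. In particular, $a^\top e^k>0$ for every $k$. There are three possibilities.

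- The face is proper. Some coordinate $k$ is constant on it, and $v=e^k$ satisfies (4.3).
- The face is a whole cube whose top vertex is outside $Z_l$. The top vertex has the larger label, so it is the only maximizer on the left of (4.3). Take $v=e^1$.
- The face is a whole cube whose top vertex is in $Z_l$. The only possible maximizers are the top vertex and the unique vertex $p'$ that maximizes $a^\top p$ outside $Z_l$. By Lemma 5.2, $p'$ is not the bottom vertex. It therefore agrees with the top vertex in some coordinate $k$. Take $v=e^k$.

This proves admissibility. The two cases also prove (b), since $R_0K\supseteq B_0$ and $K^j_l\supseteq B_j$ for all $l$. For (a), take $\delta=\rho_J/2$ and use Case 2 with $l=J$.

It remains to justify computability. For a given configuration and rational $\delta$, admissibility, (a), and (b) are first-order sentences over the reals with rational coefficients. Such sentences are decidable [21]. Since suitable data exist, exhaustive search finds them. $\square$

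## 6. Lipschitz Continuity Without Selection.

Let $\Sigma$ be the solution map obtained from Proposition 5.3. For $s>0$, put
$$y\triangleq\frac r{1+s},\qquad\mu\triangleq\frac s{1+s}.$$
At a solution, $u$ is a convex combination of sites in $N(\nu)$. Hence (4.1) gives
$$y-\mu w=\frac{\nu+su}{1+s}\in\mathbb B_\nu.\tag{6.1}$$
Moreover, $w$ is a convex combination of points in the labels of these sites. Proposition 5.3(a) therefore yields
$$y-\mu w\in L_j^\delta\ \Rightarrow\ w\in\mathbb B(\bar c^j,2R_j),\qquad j=1,2.\tag{6.2}$$
We show that a continuous choice of $w$ satisfying (6.2) can exist only if $L_2$ can be freed from $L_1$.

### 6.1. The case of simplices.

**PROPOSITION 6.1.** Suppose that $L_2$ is a simple closed polygon that is not null-homotopic in $\mathbb R^d\setminus L_1$. For every $s\ge1$ and every continuous $\chi:\mathbb R^n\to\mathbb R^n$, there is $t$ with
$$\operatorname{dist}\big(\chi(t),\Sigma(At+sb^0)\big)\ge\frac{\delta s}{2\varepsilon}.$$

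*Proof.* Suppose that this fails for some $s$ and $\chi$. For $y\in\mathbb R^d$, let $t=(-(1+s)y,0,0,0)$, and define
$$\widetilde w(y)\triangleq\varepsilon\chi_w(t)/s,\qquad g(y)\triangleq y-\mu\widetilde w(y).$$
For each $y$, some solution has $\|w-\widetilde w(y)\|<\delta/2$. In particular, $\widetilde w$ is bounded. If $g(y)\in L_j^{\delta/2}$, then (6.2) applies to this solution. Using $\frac12\le\mu<1$ and (5.1), we obtain
$$\begin{aligned}g(y)\in L_1^{\delta/2}&\ \Rightarrow\ e^\top y\ge-m-3,\\ g(y)\in L_2^{\delta/2}&\ \Rightarrow\ e^\top y\le m+1-R/4\le-m-5.\end{aligned}$$
Thus the half-space $E\triangleq\{y\mid e^\top y<-m-3\}$ contains $g^{-1}(L_2^{\delta/2})$, and $g(E)$ misses $L_1$.

Let $O\subseteq L_2^{\delta/2}$ be an open neighborhood of $L_2$ that deformation retracts onto $L_2$, and put $O'=g^{-1}(O)$. Since $g$ differs from the identity by a bounded map, it is proper and has degree one. The restriction $g:O'\to O$ is therefore proper with total degree one.

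This restriction is onto in first homology. Indeed, by Poincaré duality [11, Theorem 3.35], each class in $H_1(O;\mathbb Z)$ has the form $[O]\frown\alpha$ with $\alpha\in H_c^{d-1}(O;\mathbb Z)$, and
$$g_*\big([O']\frown g^*\alpha\big)=[O]\frown\alpha.$$
Consequently, the images of loops in $O'$ generate $H_1(O;\mathbb Z)\cong\pi_1(O)\cong\mathbb Z$. Every loop in $O'$ contracts in $E$, so its image contracts in $\mathbb R^d\setminus L_1$. The homomorphism $\pi_1(O)\to\pi_1(\mathbb R^d\setminus L_1)$ is therefore trivial, contrary to the hypothesis. $\square$

Now take $d=3$. Let $L_1$ and $L_2$ be the boundaries of the squares
$$[0,2]\times[-1,1]\times\{0\}\qquad\text{and}\qquad[-1,1]\times\{0\}\times[-1,1].$$
Their linking number is $\pm1$, and (5.1) holds with $\rho=1/3$, $m=3$, and $R=48$. Propositions 4.4, 5.3, and 6.1 give our first main result.

**THEOREM 6.2.** Let $d=3$ and let $\varepsilon>0$ be rational. There exist $n$, a rational simplicial matrix $A$, and $c>0$ such that the solution map of the AVI defined by (3.1) has the following properties.

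(a) $\Sigma$ has nonempty compact values and is Lipschitz continuous on $\mathcal D$.

(b) For every continuous $\chi:\mathcal D\to\mathbb R^n$ and every $s\ge1$, there is a vector $b$ whose entries sum to $s$ with $\operatorname{dist}(\chi(b),\Sigma(b))\ge cs$.

In particular, $\Sigma$ has no continuous selection on $\mathcal D$. $\square$

**Remarks.** The obstruction is present at each fixed $s\ge1$, where the feasible sets are translates of one simplex and satisfy Slater's condition. Nevertheless, every solution continues along every segment in $\mathcal D$ with the Lipschitz constant of $\Sigma$. To see this, choose successive nearest solutions on finer and finer partitions of the segment and apply the Arzelà–Ascoli theorem.

### 6.2. The case of an LCP.

**COROLLARY 6.3.** There exist an entrywise positive matrix $M$ of rank four and a vector $q^0$ such that the solution map of
$$0\le\xi\perp\widehat q+M\xi\ge0,\qquad\widehat q\in q^0+\operatorname{Range}M,$$
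is nonempty-valued and Lipschitz continuous but has no continuous selection.

*Proof.* Use the configuration of Theorem 6.2, and let $\bar C$ bound all $\|p_i\|$ and $\|p_i+c_i\|$. Only finitely many sets $N(\nu)$ occur, and the left-hand set in (4.3) can only shrink under small changes of $a$. By compactness, there is $\kappa\in(0,1]$ such that (4.3) always holds with some unit vector $v$ satisfying $a^\top v\ge\kappa\|a\|$. For $\gamma>\bar C^2/\kappa$, put
$$M_{ik}\triangleq\gamma+p_i^\top(p_k+c_k)>0,\qquad q^0_i\triangleq\tfrac12\|p_i\|^2.$$
Both families $(p_i,1)$ and $(p_k+c_k,\gamma)$ span $\mathbb R^4$. Hence $M$ has rank four, and $\widehat q_i=q^0_i-p_i^\top r-r_0$ parameterizes $q^0+\operatorname{Range}M$ bijectively by $(r,r_0)\in\mathbb R^4$.

Let $\varphi(\nu)\triangleq\min_i(\frac12\|p_i\|^2-p_i^\top\nu)$, which has Lipschitz constant at most $\bar C$. Direct substitution shows that the graph of the LCP solution map is described by
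$$\xi=s\theta,\qquad r=\nu+s(u+w),\qquad r_0=\gamma s+\varphi(\nu)-\sigma,$$
where $s,\sigma\ge0$, $s\sigma=0$, and $\theta$ satisfies (4.2). Suppose that a nonzero function $a^\top r+\beta r_0$ has a local maximum on this graph. Necessarily $\sigma=0$.

If $s>0$, varying $s$ gives $|\beta|\le\bar C\|a\|/\gamma$, so $a\ne0$. As in Proposition 4.4, we may move $\nu$ along $v$. The objective then increases at rate at least $(\kappa-\bar C^2/\gamma)\|a\|>0$.

If $s=0$, varying $\sigma$ and $\nu$ gives $\beta\ge0$ and $\|a\|\le\bar C\beta$, so $\beta>0$. Increasing $s$ then increases the objective at rate at least $(\gamma-\bar C^2)\beta>0$.

Both cases are contradictory. By Lemma 4.3, the solution map is Lipschitz continuous on $\mathbb R^4$. Since its graph is nonempty, all its values are nonempty.

Suppose that it has a continuous selection. For $t\in\mathbb R^n$, evaluate the selection at $r=-(t_u+\varepsilon t_w)$ and $r_0=\gamma+\varphi(r)$. Then $s>0$ and $\gamma|s-1|=|\varphi(r)-\varphi(\nu)|\le\bar C^2s$. Hence $|s-1|\le\bar C^2/(\gamma-\bar C^2)$. The continuous function $\chi(t)=t+\sum_i\xi_iz^i$ takes its values in $\Sigma(At+sb^0)$. By Theorem 6.2(a), its distance from $\Sigma(At+b^0)$ is $O(1/\gamma)$, uniformly in $t$ and in the selection. For sufficiently large $\gamma$, this contradicts Proposition 6.1. $\square$

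## 7. The Cost of a Selection.

We next give a sufficient condition for a Lipschitz selection. In dimension four, we then construct obstacles for which either this condition or the hypothesis of Proposition 6.1 must hold.

**PROPOSITION 7.1.** Let $\Sigma$ be obtained from Proposition 5.3. Suppose that $W:\mathbb R^d\times[0,1]\to B_0$ is Lipschitz continuous, has compact support, and satisfies
$$y-\mu W(y,\mu)\in L_j^\rho\ \Rightarrow\ W(y,\mu)\in B_j\qquad(j=1,2;\ 0<\mu<1).\tag{7.1}$$
Then $\Sigma$ has a Lipschitz selection on $\mathcal D$.

*Proof.* With $y=r/(1+s)$ and $\mu=s/(1+s)$, define
$$\psi(b)\triangleq t_w+sW(y,\mu)/\varepsilon,\qquad\Phi_b(x)\triangleq\tfrac12\|x_u+\varepsilon\psi(b)\|^2+x_\omega.$$
The function $\psi$ is Lipschitz continuous on $\mathcal D$. Indeed, $s\,\partial y/\partial r=\mu I$, $s\,\partial y/\partial s=-\mu y$, and $0\le s\,\partial\mu/\partial s\le1$, while $y$ is bounded on the support of $W$.

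We claim that $\Phi_b$ has a minimizer on $P(b,A)$ with $x_w=\psi(b)$. This is clear for $s=0$. For $s>0$, take any minimizer $x$, with weights $\theta$, and put
$$\nu=-(x_u+\varepsilon\psi(b))=r-s(u+W),\qquad W=W(y,\mu).$$
The optimality condition is (4.2). As in (6.1), $y-\mu W\in\mathbb B_\nu$. By Proposition 5.3(b) and (7.1), $W$ belongs to the label of every site in $N(\nu)$. Redistribute the weight of each such site among the vertices of its label so that their mean is $W$. This preserves $x_u$ and $x_\omega$ and gives $x_w=\psi(b)$, proving the claim.

By Theorem 2.2, the convex quadratic program
$$\text{minimize }\ \tfrac12\|x_u+\varepsilon x_w\|^2+x_\omega\quad\text{subject to }\ Ax\le b,\ \ x_w=b'$$
has an optimal solution $\bar x(b,b')$ that is Lipschitz continuous on the set of feasible pairs $(b,b')$. By the claim, $\bar x(b,\psi(b))$ is defined and minimizes $\Phi_b$ on all of $P(b,A)$. At this point, $\nabla\Phi_b(x)=q+Q_\varepsilon x$. Thus $b\mapsto\bar x(b,\psi(b))$ is the required selection. $\square$

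We use two standard facts of piecewise linear (PL) topology [20, Chapters 3 and 5]. Let $U\subseteq\mathbb R^4$ be open. If two simple closed polygons are homotopic in $U$, then a PL ambient isotopy with compact support in $U$ carries one onto the other. The same is true of two regular neighborhoods in $U$ of one polygon. The realization of finitely presented groups by complexes in $\mathbb R^4$ is also classical [5]; we give the version needed here.

**LEMMA 7.2.** From a finite presentation of a group $G$ and a word in its generators, one can compute complexes $L_1,L_2\subset\mathbb R^4$ of dimension at most two, with $L_2$ a simple closed polygon, and numbers satisfying (5.1), such that:

(a) if the word is nontrivial in $G$, then $L_2$ is not null-homotopic in $\mathbb R^4\setminus L_1$;

(b) if the word is trivial in $G$, then a function $W$ as in Proposition 7.1 exists.

*Proof.* All points chosen in Steps 1 and 2 are rational.

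**Step 1 (A complex with fundamental group $G$):** Let $S$ be a closed planar square with one square hole for each generator, and put $V=S\times[0,1]\subset\mathbb R^3$. By general position, every word can be represented up to conjugacy by a simple closed polygon in $\operatorname{int}S\times I$, for any open interval $I\subset(0,1)$.

Represent the relators in this way, using disjoint intervals $I_k\subset(1/2,1)$, and place these polygons in $V\times\{0\}\subset\mathbb R^4$. Cone the $k$th polygon to a point whose third coordinate is in $I_k$ and whose fourth coordinate is $-1$. The cones are disjoint disks. Their union $X$ with $V\times[0,1]$ has fundamental group $G$.

Choose an integer $D_0\ge\operatorname{diam}X+2$, and put $T=4(D_0+1)$. Choose $o\in V\times\{0\}$ with third coordinate less than $1/2$. The ray $\mathcal R=o-\mathbb R_+e$ misses the cones. Let $\Pi$ be a cube containing $X\cup(V\times[0,T+1])$ in its interior, and define
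$$Y\triangleq X\cup(V\times[0,T+1])\cup(\mathcal R\cap\Pi)\cup\partial\Pi.$$
Since $\partial\Pi$ is simply connected, the inclusion $X\subset Y$ induces an isomorphism of fundamental groups.

**Step 2 (The obstacles):** Triangulate $\Pi$ with $Y$ as a subcomplex, and let $Y'$ be the union of $Y$ and the $1$-skeleton. Let $L_1$ be the union of the simplices of the barycentric subdivision that miss $Y'$. Its vertices are barycenters of simplices of dimensions two, three, and four, so $\dim L_1\le2$.

The set $\Pi\setminus L_1$ retracts onto $Y'$, and the exterior of $\Pi$ retracts onto $\partial\Pi$. Also, $Y'$ retracts onto the path-connected set $Y$, from which it differs only by vertices and edges. Hence $\mathbb R^4\setminus L_1$ retracts onto $Y$. Let $L_2\subset\operatorname{int}V\times\{T+\frac12\}$ be a simple closed polygon representing the given word. Then (a) holds.

Compute a regular neighborhood $\mathcal N$ of $L_2$ in $\operatorname{int}V\times(T,T+1)$. Choose $\rho\in(0,1]$ with $L_2^\rho\subseteq\mathcal N$ and $\operatorname{dist}(L_1,Y)>2\rho$. Since $\partial\Pi\subset Y$, we also have $\operatorname{dist}(L_1,\mathcal R)>2\rho$. Finally, choose $m$ and $R>T+1$ as in (5.1).

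**Step 3 (Removing a trivial loop):** Suppose that the word is trivial. We construct homeomorphisms $f_\sigma$ of $\mathbb R^4$, $0\le\sigma\le R$, satisfying
$$\begin{aligned}\|f_\sigma(z)-z\|&\le2\sigma&&\text{for all }z,\\ f_\sigma(z)&=z&&\text{for }z\in L_1^\rho,\\ \|f_\sigma(z)-z+\sigma e\|&\le\sigma/4&&\text{for }z\in\mathcal N.\end{aligned}\tag{7.2}$$

First we lower the loop into $X$. Take a smooth function $\zeta_1:\mathbb R^4\to[0,1]$, compactly supported in $\operatorname{int}V\times(0,T+1)$, that equals one on $\mathcal N-[0,T]e$. For $\sigma\le T$, let $f_\sigma$ be the flow of $-\zeta_1e$.

Next we shrink the loop. Let $U$ be the open $\rho$-neighborhood of $X$. It is connected and has diameter at most $D_0$. The polygon $L_2-Te$ is null-homotopic in $U$, so it is homotopic there to the boundary of a small triangle near $o$. The two PL facts give an ambient isotopy $k_\tau$, $0\le\tau\le1$, compactly supported in $U$, with $k_1(\mathcal N-Te)\subseteq\mathbb B(o,\rho/2)$. Put $f_{T+\tau}=k_\tau\circ f_T$.

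Finally we move the loop down the ray. Take a smooth $\zeta_2:\mathbb R^4\to[0,1]$, compactly supported in the open $\rho$-neighborhood of $\mathcal R$, that equals one on $\mathbb B(o,\rho/2)-[0,R]e$. For $\sigma\ge T+1$, follow $f_{T+1}$ by the flow of $-\zeta_2e$ for time $\sigma-T-1$.

All three motions fix $L_1^\rho$. The two inequalities in (7.2) are immediate for $\sigma\le T$. For $\sigma\ge T$, their left-hand sides are at most $\sigma+D_0\le2\sigma$ and $D_0+1=T/4\le\sigma/4$, respectively.

Define
$$W(y,\mu)\triangleq\frac{y-f_{\mu R}^{-1}(y)}{\mu}.$$
The numerator is Lipschitz continuous with compact support. It is smooth for $\mu\le T/R$ and vanishes at $\mu=0$. Hence $W$ extends to a compactly supported Lipschitz function on $\mathbb R^4\times[0,1]$. With $z=y-\mu W$ and $\sigma=\mu R$, we have $W=R(f_\sigma(z)-z)/\sigma$. The first line of (7.2) gives $W\in B_0$, and the other two give (7.1). $\square$

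Lemma 7.2 and Propositions 4.4, 5.3, 6.1, and 7.1 together prove our second main result.

**THEOREM 7.3.** Let $d=4$ and fix a rational $\varepsilon>0$. From a finite presentation of a group $G$ and a word in its generators, one can compute a rational simplicial matrix $A$ such that the solution map $\Sigma$ of the AVI defined by (3.1) is nonempty-valued and Lipschitz continuous on $\mathcal D$, and the following statements are equivalent:

(A) $\Sigma$ has a continuous selection on $\mathcal D$;

(B) $\Sigma$ has a Lipschitz selection on $\mathcal D$;

(C) the word is trivial in $G$. $\square$

Keep $d=4$ and $\varepsilon$ fixed. Let $\mathcal A$ be the class of rational simplicial matrices, with any number $n\ge9$ of columns, for which $\Sigma$ is Lipschitz continuous on $\mathcal D$. The *size* of $A$ is the length of its binary encoding.

**COROLLARY 7.4.**

(a) No algorithm decides, for $A\in\mathcal A$, whether $\Sigma$ has a continuous selection on $\mathcal D$. The same holds for Lipschitz selections.

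(b) A computable function of the size of $A\in\mathcal A$ bounds the least Lipschitz constant of $\Sigma$.

(c) No computable function of the size of $A$ bounds the least Lipschitz constant of a selection, even among those $A\in\mathcal A$ for which a Lipschitz selection exists.

*Proof.* By the Novikov–Boone theorem [2, 17], some finitely presented group $G$ has an undecidable word problem. Applying Theorem 7.3 to $G$ proves (a).

Membership in $\mathcal A$, and the validity of a given integer Lipschitz constant for $\Sigma$, are decidable first-order statements over the reals [21]. There are finitely many matrices of each size, so (b) follows.

Suppose that a bound as in (c) exists. Given a word, compute $A$ and the corresponding integer bound $k$. By Theorem 7.3, the word is nontrivial exactly when $\Sigma$ has no $k$-Lipschitz selection.

This happens exactly when some finite set of rational points of $\mathcal D$ admits no $k$-Lipschitz selection. Indeed, if every such set admits one, compactness of the values and a diagonal argument give one on all rational points of $\mathcal D$. It extends to a selection on $\mathcal D$ because the graph is closed.

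Each finite set can be tested by [21], so the nontrivial words can be enumerated. The trivial words can also be enumerated, as products of conjugates of the relators and their inverses. This would decide the word problem of $G$, a contradiction. $\square$

## 8. Conclusion.

For the mapping (3.1) with $\varepsilon=0$, the theorem of Han and Pang provides a Lipschitz selection on every family of simplices. For each rational $\varepsilon>0$ and $d=3$, the selection can fail although the solution map is globally Lipschitz continuous. For $d=4$, even within the class of Lipschitz solution maps, existence is undecidable and the best constant has no computable bound. An extension of their theorem to arbitrary matrices must therefore use more than Lipschitz continuity of the solution set, and any algorithmically checkable sufficient condition must miss some problems that have selections.

Our obstruction is global. We have not determined whether a Lipschitz solution map of an AVI must have a continuous selection near each right-hand side. We also do not claim that ranks three and four are the least possible, and we have not tried to minimize the number of variables.

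## REFERENCES

[1] J.P. Aubin and H. Frankowska. *Set-Valued Analysis*. Birkhäuser (Boston 1990).

[2] W.W. Boone. The word problem. *Annals of Mathematics* 70: 207–265 (1959).

[3] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner. Extendability of continuous maps is undecidable. *Discrete & Computational Geometry* 51: 24–66 (2014).

[4] A.L. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM Journal on Optimization* 6: 1087–1105 (1996).

[5] A.N. Dranishnikov and D. Repovš. Embedding up to homotopy type in Euclidean space. *Bulletin of the Australian Mathematical Society* 47: 145–148 (1993).

[6] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry* 1: 25–44 (1986).

[7] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (New York 2003).

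[8] H. Gfrerer and J.V. Outrata. On the Aubin property of a class of parameterized variational systems. arXiv:1704.00536 (2017).

[9] S. Govindan and R. Wilson. Essential equilibria. *Proceedings of the National Academy of Sciences* 102: 15706–15711 (2005).

[10] S. Han and J.S. Pang. Continuous selections of solutions to parametric variational inequalities. *SIAM Journal on Optimization* 34: 870–892 (2024).

[11] A. Hatcher. *Algebraic Topology*. Cambridge University Press (2002).

[12] X. Li, K. Liu, and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026).

[13] S. Lu and S.M. Robinson. Variational inequalities over perturbed polyhedral convex sets. *Mathematics of Operations Research* 33: 689–711 (2008).

[14] E. Michael. Continuous selections I. *Annals of Mathematics* 63: 361–382 (1956).

[15] G.S.R. Murthy, T. Parthasarathy, and M. Sabatini. Lipschitzian Q-matrices are P-matrices. *Mathematical Programming* 74: 55–58 (1996).

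[16] A. Nabutovsky. Non-recursive functions, knots "with thick ropes," and self-clenching "thick" hyperspheres. *Communications on Pure and Applied Mathematics* 48: 381–428 (1995).

[17] P.S. Novikov. On the algorithmic unsolvability of the word problem in group theory. *Trudy Matematicheskogo Instituta imeni V.A. Steklova* 44 (1955).

[18] S.M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research* 17: 691–714 (1992).

[19] R.T. Rockafellar and R.J.B. Wets. *Variational Analysis*. Springer (Berlin 1998).

[20] C.P. Rourke and B.J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer (Berlin 1972).

[21] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press (Berkeley 1951).
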